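\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\oF}{\overline{F}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{Ornstein-Uhlenbeck rigidity for one-dimensional\\ diffusions with regularly varying tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stationary regular diffusion on an open interval whose marginal law is
continuous and has a regularly varying right tail with exponent $\beta>0$. Suppose that,
for one time lag and one starting point, the transition law has a regularly varying
tail with a larger exponent. We prove that then all the transition tails are regularly
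varying, and that the exponent at lag $t$ is $\beta/(1-e^{-2\alpha t})$ for some
$\alpha>0$, exactly as for a transformed Ornstein-Uhlenbeck process. The property is
equivalent to a simple condition on band crossing rates, and it forces the joint tails
to have the logarithmic asymptotics of the Gauss copula. No smoothness of the
coefficients is assumed. We also prove an analogue for non-negative martingale diffusions.
If the transition tails are only required to be power functions on the logarithmic
scale, at all lags, then the rigidity fails. In that case we find all the possible
ways in which the exponent can depend on the lag.
\end{abstract}

\section{Introduction}

Diffusions are convenient models for mean-reverting data with heavy tails, as their
stationary distributions can be prescribed almost at will~\cite{BSS}. The transition
distributions, which govern risk over a finite horizon, are harder to control. For
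instance, the Student diffusion with linear drift has coefficients of linear growth, so
that all its conditional moments are finite.

Building on~\cite{JP}, Borovkov and Decrouez~\cite{BD} studied a model in which both kinds
of tails are heavy. It has the form $h(X_t)$, where
\begin{equation}\label{ou}
dX_t=-\alpha X_t\,dt+dW_t
\end{equation}
is a stationary Ornstein-Uhlenbeck (OU) process, and $h$ is continuous, strictly increasing
and such that
\begin{equation}\label{h}
h(z)=\exp\{\alpha z^2/\beta+f(z)+o(1)\},\qquad f'(z)=o(z),\qquad z\to\infty .
\end{equation}
Let us say that a tail is {\em regularly varying with exponent $\beta$} if it equals
$y^{-\beta}$ times a slowly varying function. By Theorem~1 in~\cite{BD}, the stationary
tail of $h(X_t)$ is regularly varying with exponent $\beta$, while the transition tails at
lag $t$ are regularly varying with exponent
\begin{equation}\label{law}
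\beta_t=\frac{\beta}{1-e^{-2\alpha t}}.
\end{equation}

The denominator in~\eqref{law} comes from the conditional variance of the OU process, and so
the formula looks like a by-product of a convenient choice of the driver. What other
behaviour could one obtain from other diffusions?

The main objective of this paper is to show that there is no other behaviour to obtain,
once a transition exponent exceeds the stationary one. If a stationary one-dimensional
diffusion has a continuous marginal law with a regularly varying tail, and a
{\em single\/} transition tail is regularly varying with a larger exponent, then~\eqref{law}
holds for all lags and starting points. The process is then a transform, by a function
of the form~\eqref{h}, of a diffusion that has the scale function of~\eqref{ou} and an
asymptotically equivalent stationary tail. Its joint tail exponents are those of the Gauss
copula. We also determine what happens if one only asks that the log-log plots of the
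transition tails have limiting slopes. An infinite-dimensional family of functions
$\beta_t$ then appears. We describe it completely and show that~\eqref{law} is its
extreme case.

We are not aware of earlier converse results of this kind. Exact identification of
transformed diffusions from their copulas or transition functions is discussed
in~\cite{BST,BHK}. The maxima of a stationary diffusion over long time intervals are
known to be governed by its scale function~\cite{BK}. Tauberian theory for Krein's
strings (see e.g.~\cite{KaKo}) concerns asymptotics in time, whereas here time is fixed
and the space variable is large. In discrete time, Markov chains can have many types of
extremal dependence~\cite{PSTB}, of which the Gaussian type is only one. Earlier work on
martingale diffusions, and the sources of the tools we use, are cited where they are needed.

Section~\ref{Sec2} introduces the class of processes and states the rigidity theorem and its
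consequences. Section~\ref{Sec3} deals with martingale diffusions and with logarithmic
asymptotics. All the proofs are collected in Section~\ref{Sec4}.

\section{The class of models and its key properties}\label{Sec2}

By a {\em stationary diffusion\/} we mean a regular conservative time-homogeneous diffusion
$\{Y_t\}$ on an interval $I=(l,\infty)$, $l\ge-\infty$, having a continuous stationary
distribution function~$F$. Its generator can be written as
\begin{equation}\label{gen}
\frac{d}{dF}\,\frac{d}{ds},
\end{equation}
where the scale function $s$ is an increasing homeomorphism of $I$ onto $\R$. Conversely, any
such $s$ and any continuous distribution function $F$ on $I$ that is strictly increasing there
define a stationary diffusion~\cite{IM}. We always normalise scale functions as in~\eqref{gen}.
Then $s(y)-s(y_0)$ is the mean duration of a trip from $y_0$ to $y>y_0$ and back, and its
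reciprocal is the long-run rate of upcrossings of the band $[y_0,y]$. For the
process~\eqref{ou} we write $F_\alpha$ and $s_\alpha$. Thus $F_\alpha$ is the
$N(0,1/(2\alpha))$ distribution function and $s'_\alpha=2/F'_\alpha$.

Put $\oF:=1-F$ and $\oF_t(y_0,y):=\Pb(Y_t>y\mid Y_0=y_0)$. For $\alpha,\beta\in(0,\infty)$,
we introduce four conditions.

\smallskip
{\bf [T$_1$]}~{\em For some $t>0$ and some $y_0\in I$, the tail $\oF_t(y_0,\cdot)$ is regularly
varying with exponent~\eqref{law}.}

\smallskip
{\bf [T]}~{\em The same is true for all $t>0$ and all $y_0\in I$.}

\smallskip
{\bf [C]}~{\em One has $s(y)\oF(y)|\ln\oF(y)|\to1/(2\alpha)$ as $y\to\infty$.}

\smallskip
{\bf [M]}~{\em One has $Y_t=h(\tilde X_t)$, where $h:\R\to I$ is an increasing homeomorphism
satisfying~\eqref{h}, and $\{\tilde X_t\}$ is a stationary diffusion with scale function
$s_\alpha$ such that $\Pb(\tilde X_0>z)\sim\oF_\alpha(z)$ as $z\to\infty$.}

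\smallskip
For a given $t$, every number in $(\beta,\infty)$ has the form~\eqref{law} for exactly one
$\alpha$. So {\bf [T$_1$]} holds for some $\alpha$ as soon as one transition tail is regularly
varying with an exponent greater than~$\beta$.

\begin{thm}\label{t1}
Let $\{Y_t\}$ be a stationary diffusion with $\oF$ regularly varying with exponent $\beta>0$.
Then, for any $\alpha\in(0,\infty)$, conditions {\bf [T$_1$]}, {\bf [T]}, {\bf [C]} and
{\bf [M]} are equivalent.
\end{thm}

\begin{rema}{\rm
The proof shows that a transition exponent cannot be less than $\beta$, and that all the
transition tails are regularly varying with exponent $\beta$ when
$\int^\infty\oF\,ds<\infty$. So, if all the transition tails in Theorem~\ref{t1} are regularly
varying, then~\eqref{law} holds for some $\alpha\in(0,\infty]$, and all these values of $\alpha$
occur.}
\end{rema}

Condition {\bf [T$_1$]} only concerns the process started at one fixed point. Nevertheless, it
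determines the exponents of all joint exceedance probabilities.

\begin{thm}\label{t2}
Assume the equivalent conditions of Theorem~\ref{t1}, and let $Y_0$ have distribution~$F$.

\smallskip
{\rm (i)}~For any $0\le t_1<\dots<t_n$ and $a_1,\dots,a_n>0$, setting
$\Sigma:=(e^{-\alpha|t_i-t_j|})_{i,j\le n}$, one has
\[
\lim_{y\to\infty}\frac{\ln\Pb(Y_{t_i}>y^{a_i},\ i\le n)}{\ln y}
=-\beta\min\bigl\{z^\top\Sigma^{-1}z:\ z_i\ge\sqrt{a_i},\ i\le n\bigr\}.
\]

{\rm (ii)}~If $F(-y)=o(\oF(y))$ as $y\to\infty$, then $\Pb(Y_t-Y_0>y)\sim\oF(y)$ for
every $t>0$.
\end{thm}

In particular, $\Pb(Y_0>y,Y_t>y)=\oF(y)^{1/\eta+o(1)}$, where the tail dependence
coefficient~\cite{LT} has the Gaussian value $\eta=(1+e^{-\alpha t})/2$. Gauss copulas and
lag-independent tail exponents of increments were among the empirical findings that motivated
the model in~\cite{BD}. At the level of tail exponents, and for increments subject to the
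condition in~(ii), both are consequences of~{\bf [T$_1$]}.

\section{Further results on power tails}\label{Sec3}

\subsection{Martingale diffusions}

The mechanism behind Theorem~\ref{t1} also operates in time-homogeneous local volatility
models. Let
\begin{equation}\label{lv}
dY_t=\sigma(Y_t)\,dW_t,\qquad Y_0=y_0>0,
\end{equation}
with absorption at zero. We assume that $\sigma>0$ is a Borel function, that $\sigma^{-2}$ is
locally integrable on $(0,\infty)$ and that $\int^\infty y\sigma^{-2}(y)\,dy=\infty$. The
last condition means that $\{Y_t\}$ is a true martingale~\cite{MU}.

\begin{thm}\label{t3}
Under these assumptions, the following are equivalent for any $\alpha\in(0,\infty)$.

\smallskip
{\rm (i)}~For some $t,y_0>0$, the tail of $Y_t$ is regularly varying with exponent
$1/(1-e^{-2\alpha t})$.

{\rm (ii)}~The same is true for all $t,y_0>0$.

{\rm (iii)}~$\int_y^\infty\sigma^{-2}(z)\,dz\sim1/(4\alpha y\ln y)$ as $y\to\infty$.
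\end{thm}

Every law with a finite mean is the law at time one of a time-homogeneous martingale diffusion,
provided that generalised diffusions are allowed~\cite{EHJT}. The proof of that fact is
topological and gives no formula for the volatility. For the models~\eqref{lv},
Theorem~\ref{t3} shows that a regularly varying tail with exponent greater than one at a single
maturity determines the averaged growth of $\sigma$, and the exponents at all other maturities.
Saddle point approximations of local volatility at large strikes, based on data for varying
maturities, were used in~\cite{DFG}.

\subsection{Limiting slopes of log-log plots}

We return to stationary diffusions, and replace regular variation of the transition tails by
the weaker requirement that the limits
\begin{equation}\label{slope}
\beta_t:=-\lim_{y\to\infty}\frac{\ln\oF_t(y_0,y)}{\ln y}
\end{equation}
exist. Denote by $\cK$ the class of all finite functions of the form
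\[
\kappa(\theta)=c+\int_{(0,\infty)}\ln(1+\theta/r)\,n(dr),\qquad\theta>0,
\]
where $c\ge1$ and the measure $n$ satisfies
\begin{equation}\label{pot}
c+\int_{(0,\infty)}\ln|1-v/r|\,n(dr)\ge\frac12\qquad\mbox{for all }v>0 .
\end{equation}
For $\kappa\in\cK$ put
\[
\Psi_\kappa(\theta):=\int_0^1\kappa(\theta/a)\,da,\qquad
b_\kappa(t):=\sup_{\theta>0}\bigl(\Psi_\kappa(\theta)-\theta t\bigr),\quad t>0 .
\]

\begin{thm}\label{t4}
Let $F$ be a continuous distribution function on $I$, strictly increasing there, with $\oF$
regularly varying with exponent $\beta>0$.

\smallskip
{\rm (i)}~Consider a stationary diffusion with marginal $F$. Suppose that, for some $y_0$, the
limit~\eqref{slope} exists in $[0,\infty]$ for every $t>0$ and is finite for at least one~$t$.
Then there is a unique $\kappa\in\cK$ such that, for all $t$ and $y_0$, the limit exists and
equals $\beta b_\kappa(t)<\infty$.

\smallskip
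{\rm (ii)}~Every $\kappa\in\cK$ arises in this way from a stationary diffusion with marginal~$F$.

\smallskip
{\rm (iii)}~In the setting of\/ {\rm (i)}, either $\beta_t\equiv\beta$, or $1-\beta/\beta_t$ is
positive and log-convex. In the latter case the implied drift coefficient
\[
\alpha(t):=-\frac1{2t}\ln\Bigl(1-\frac{\beta}{\beta_t}\Bigr)
\]
is either strictly decreasing or constant, and it is constant exactly when~\eqref{law} holds.
\end{thm}

Formula~\eqref{law} corresponds to $\kappa(\theta)=\frac12+(\frac14+\frac{\theta}{2\alpha})^{1/2}$.
The choices $\kappa\equiv c>1$ and $\kappa(\theta)=1+\sqrt\theta$ give $\beta_t\equiv c\beta$ and
$\beta_t=\beta(1+1/t)$, respectively. By Theorem~\ref{t1}, none of the transition tails in these
two examples is regularly varying. Part~(iii) shows that if~\eqref{law} is matched to $\beta$ and
to one value $\beta_{t_0}>\beta$, then it gives a lower bound for $\beta_t$ when $t>t_0$ and an
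upper bound when $t<t_0$.

\begin{rema}{\rm
One can think of $\kappa-\frac12$ as the Lyapunov exponent of the fine structure of the diffusion
at high levels. Its integral representation is then Thouless' formula, and~\eqref{pot} says that
the exponent is non-negative. Kotani~\cite{Ko} studied such functions for random Schr\"odinger
operators. That analogy suggested the class $\cK$, but our proof does not use his results.}
\end{rema}

\section{Proofs}\label{Sec4}

We will express the transition tails in terms of passage times of an auxiliary diffusion. A saddle
point argument then turns regular variation at one lag into a convolution equation, which is
solved by Wiener's Tauberian theorem. The letter $C$ denotes constants that may change from line
to line.

\subsection{Strings and passage times}

For the standard facts on diffusions and strings recalled here, see~\cite{IM,KK}. Let $w$ be an
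atomless locally finite measure with full support on $[x_0,\infty)$. The {\em string\/} of $w$ is
the image $\mu$ of $e^{-x}w(dx)$ under the map $\xi=e^x$. Consider the diffusion with generator
$\frac{d}{d\mu}\frac{d}{d\xi}$. Its passage time from $e^x$ down to $e^{x_0}$ is finite and, by
the strong Markov property, is distributed as $S_x$, where $\{S_x\}_{x\ge x_0}$ is an increasing
process with independent increments. For $\la>0$ put
\[
\varphi_\la(e^x):=\E e^{-\la S_x}=:e^{-G(x,\la)},\qquad q(x,\la):=\partial_xG(x,\la).
\]
The function $\varphi_\la$ is convex and decreasing. Up to a factor, it is the only bounded
solution of $df'=\la f\,d\mu$. In terms of $q$, this equation reads
\begin{equation}\label{ric}
dq=(q^2+q)\,dx-\la\,w(dx).
\end{equation}
Being the limit of $a^{-1}\E(1-e^{-\la(S_{x+a}-S_x)})$ as $a\downarrow0$, the function $q(x,\cdot)$
is a Bernstein function. In particular, it is non-negative, non-decreasing, concave and smooth.

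We need two bounds. Since $\varphi'_\la(\infty)=0$ and $\varphi_\la$ decreases, one has
$q(x,\la)\le\la\int_x^\infty e^{x-z}w(dz)$, whence
\begin{equation}\label{lin}
G(x',\la)-G(x,\la)\le\la w((x,\infty)),\qquad x'>x .
\end{equation}
Next, let $\chi$ equal 1 on $[x,x+1]$ and decrease linearly to 0 on $[x+1,x+2]$.
Integrating~\eqref{ric} against $\chi^2$ over $[x,x+2]$ gives
\[
\int\chi^2q^2\le\la w([x,x+2])+2\int\chi|\chi'|q\le\la w([x,x+2])+\frac12\int\chi^2q^2+2 .
\]
Therefore
\begin{equation}\label{sqrt}
G(x+1,\la)-G(x,\la)\le2+\bigl(2\la w([x,x+2])\bigr)^{1/2}.
\end{equation}
In particular, $G(x,\la)=O(\sqrt\la)$ as $\la\to\infty$, for fixed $x$.

Now fix $\xi=e^x<\xi'=e^{x'}$. Let $f_\pm$ solve $df'=\la f\,d\mu$ with
$f_+(\xi)=f_-(\xi')=0$ and $f_+'(\xi)=-f_-'(\xi')=1$, and set
\[
B(\la):=f_+(\xi')=f_-(\xi),\qquad m_+(\la):=\frac{f_+'(\xi')}{B(\la)},\qquad
m_-(\la):=-\frac{f_-'(\xi)}{B(\la)} .
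\]
The $m_\pm$ are Bernstein functions with $m_\pm(0)=1/(\xi'-\xi)$. By the maximum principle,
$q(x,\la)\le\xi m_-(\la)$. Further,
\begin{equation}\label{prod}
B(\la)=(\xi'-\xi)\prod_j\Bigl(1+\frac{\la}{\la_j}\Bigr),\qquad
\sum_j\frac1{\la_j}=\int_\xi^{\xi'}\frac{(\eta-\xi)(\xi'-\eta)}{\xi'-\xi}\,\mu(d\eta),
\end{equation}
where $\la_j$ are the Dirichlet eigenvalues of the string on $[\xi,\xi']$. There are infinitely many
of them, and each decreases when the interval grows. Constancy of the Wronskian of $f_+$ and
$\varphi_\la$ yields
\begin{equation}\label{wr}
\frac{\varphi_\la(\xi)}{\varphi_\la(\xi')}=B(\la)\Bigl(m_+(\la)+\frac{q(x',\la)}{\xi'}\Bigr).
\end{equation}

The Green function of the diffusion killed or reflected at $\xi$ has a spectral representation
\begin{equation}\label{spec}
R_\la(\eta,\eta')=\int_{[0,\infty)}\frac{e(r,\eta)e(r,\eta')}{r+\la}\,\varrho(dr),
\end{equation}
with real $e$ and a measure $\varrho\ge0$. For the killed diffusion, $R_\la(\xi',\xi')$ is the
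reciprocal of the last factor in~\eqref{wr}, and it tends to $\xi'-\xi$ as $\la\downarrow0$. Hence
\begin{equation}\label{fact}
\E e^{-\la(S_{x'}-S_x)}=M(\la)\prod_j\frac{\la_j}{\la_j+\la},
\end{equation}
where $M$ is the Laplace transform of a mixture of exponential distributions. A factorisation of
this kind is due to Yamazato~\cite{Ya}.

\subsection{A Tauberian lemma}

Let $g$ be a positive bounded Borel function on $(0,\infty)$ whose Laplace transform satisfies
\begin{equation}\label{g}
\hat g(\la/2)\le4\hat g(\la),\qquad\la>0 .
\end{equation}
For $x>x_0$ put
\[
u(x,t):=\E\bigl(g(t-S_x);\,S_x<t\bigr),\qquad J(x,t):=\sup_{\la>0}\bigl(G(x,\la)-\la t\bigr).
\]
As $S_x$ has a density, $u(x,\cdot)$ is continuous on $\R$.

\begin{lem}\label{l1}
Let $w$ have infinite mass, and fix $t>0$. For all large $x$, the equation
$\partial_\la G(x,\la)=t$ has a unique solution $\la(x)$, which is continuous in $x$ and
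strictly increases to infinity. As $x\to\infty$, one has
\begin{align}
\frac{u(x+a,t)}{u(x,t)}&=\exp\{G(x,\la(x))-G(x+a,\la(x))\}+o(1),\qquad a>0,\label{ratio}\\
-\ln u(x,t)&\sim J(x,t).\label{chern}
\end{align}
\end{lem}

\begin{proof}
For the interval $[e^x,e^{x+3}]$, formula~\eqref{prod} gives
$v:=\sum1/\la_j\ge w([x+1,x+2])/3$. So, by~\eqref{fact},
\[
\partial_\la G(x+3,\la)-\partial_\la G(x,\la)\ge\sum_j\frac1{\la+\la_j}\ge\frac{v}{1+\la v}.
\]
Summing along a suitable progression with step 3 shows that $\partial_\la G(x,\la)\to\infty$ as
$x\to\infty$, for each $\la$. The function $\partial_\la G$ is the mean of the exponentially tilted
law of $S_x$. It is jointly continuous, strictly increases in $x$ and strictly decreases to zero in
$\la$. This proves the claims about $\la(x)$.

Write $\la=\la(x)$, and let $Z$ have the density
\[
f(\tau):=e^{G(x,\la)-\la\tau}u(x,\tau)/\hat g(\la).
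\]
Thus $Z$ is the sum of the tilted version of $S_x$, which has mean $t$, and an independent
variable $Z_0$ with density $e^{-\la\tau}g(\tau)/\hat g(\la)$. By~\eqref{g},
$\E e^{\la Z_0/2}\le4$. Apply~\eqref{fact} to $[e^{x_0},e^x]$. Tilting adds $\la$ to the rates of
all the exponential laws there, including those in the mixture. Consequently,
\[
\la(Z-t)\stackrel{d}{=}\sum_ja_j(e_j-1)+Z_1,\qquad a_j:=\frac{\la}{\la+\la_j}<1,
\]
where the $e_j$ are standard exponential, all the terms are independent, and $\E|Z_1|\le C$. For each
$j$ we have $a_j\to1$, since $\la\to\infty$ and $\la_j$ decreases with~$x$. Therefore
$\varsigma^2:=\sum a_j^2\to\infty$. Note also that $\varsigma^2\le\sum a_j\le\la t$.

By Lyapunov's theorem, $\la(Z-t)/\varsigma$ is asymptotically standard normal. When
$\varsigma^2\ge2$, the modulus of its characteristic function at $\omega$ is at most
\[
\prod_j(1+a_j^2\omega^2/\varsigma^2)^{-1/2}\le(1+\omega^2/\varsigma^2)^{-\varsigma^2/2}
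\le(1+\omega^2/2)^{-1}.
\]
So its density converges uniformly to the normal one. It follows that, uniformly in $\tau\ge0$,
\[
\frac{u(x,t-\tau)}{u(x,t)}=e^{-\la\tau}\frac{f(t-\tau)}{f(t)}
=e^{-\la\tau}\bigl(e^{-(\la\tau)^2/(2\varsigma^2)}+o(1)\bigr)=e^{-\la\tau}+o(1).
\]
As $u(x+a,t)=\E u(x,t-(S_{x+a}-S_x))$, this proves~\eqref{ratio}.

Further, $f(t)\sim\la/(\varsigma\sqrt{2\pi})$, and $C^{-1}\la^{-2}\le\hat g(\la)\le C$ for $\la\ge1$.
Hence $\ln u(x,t)=-J(x,t)+O(\ln\la)$. By~\eqref{fact} and the concavity of $-\ln M$,
\[
J(x,t)=G(x,\la)-\la\partial_\la G(x,\la)\ge\sum_j\bigl(\ln(1+\la/\la_j)-a_j\bigr).
\]
The terms are non-negative, and each fixed term is at least $\ln\la-O(1)$. Thus
$J(x,t)/\ln\la\to\infty$, which proves~\eqref{chern}.
\end{proof}

For $Q>0$, denote by $p_Q:=(\frac14+Q)^{1/2}-\frac12$ the positive root of $p^2+p=Q$. The
substitution $r=(1+4Qe^v)^{1/2}$ shows that
\begin{equation}\label{int}
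\int_0^\infty(1+4Qe^v)^{-1/2}dv=\ln(1+1/p_Q).
\end{equation}

\begin{lem}\label{l2}
Let $x_n\ge x_0$ and $\la_n>0$.

{\rm (i)}~If $G(x_n+a,\la_n)-G(x_n,\la_n)\to p_Qa$ for all $a>0$, then
$\la_nw((x_n+a,x_n+a'])\to Q(a'-a)$ for all $0<a<a'$.

{\rm (ii)}~If $\la_nw((x_n,x_n+a])\to Qa$ for all $a>0$, then, locally uniformly in $\theta>0$,
\[
q(x_n,\theta\la_n)\to p_{\theta Q},\qquad
\la_n(\partial_\la q)(x_n,\theta\la_n)\to Q(1+4\theta Q)^{-1/2}.
\]
\end{lem}

\begin{proof}
The functions $f_n(r):=\varphi_{\la_n}(re^{x_n})/\varphi_{\la_n}(e^{x_n})$, $r\ge1$, are convex
and decreasing, with values in $(0,1]$. They satisfy $df_n'=f_n\,d\mu_n$, where $\mu_n$ is the image
of $\la_ne^{-a}w(x_n+da)$ under $r=e^a$.

(i)~Here $f_n(r)\to r^{-p_Q}$ locally uniformly. By convexity, $df_n'$ converges vaguely on
$(1,\infty)$ to $Qr^{-p_Q-2}dr$. So $\mu_n$ converges vaguely to $Qr^{-2}dr$, which is the claim.

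(ii)~Now $\mu_n\to Qr^{-2}dr$ weakly on each interval $[1,K]$. Since $-f_n'(2)\le1$, the numbers
\[
q(x_n,\la_n)=-f_n'(1)=-f_n'(2)+\int_1^2f_n\,d\mu_n
\]
are bounded, and so the $f_n$ are uniformly Lipschitz. Any limit point is a bounded solution of
$f''=Qr^{-2}f$ with $f(1)=1$, and hence equals $r^{-p_Q}$. The last display then gives
$q(x_n,\la_n)\to p_Q$. Apply this with $\theta\la_n$ in place of $\la_n$. Concave functions that
converge pointwise to a smooth limit do so locally uniformly together with their derivatives,
which completes the proof.
\end{proof}

The next lemma is the key step.

\begin{lem}\label{l3}
Let $w$ have infinite mass. Fix $t,\alpha>0$ and put $p:=1/(e^{2\alpha t}-1)$. Then
\begin{equation}\label{U}
\lim_{x\to\infty}\frac{u(x+a,t)}{u(x,t)}=e^{-pa}\quad\mbox{for all }a>0
\end{equation}
if and only if
\begin{equation}\label{W}
\lim_{x\to\infty}x\,w((x,x+a])=\frac{a}{2\alpha}\quad\mbox{for all }a>0 .
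\end{equation}
\end{lem}

\begin{proof}
Put $Q:=p^2+p$, so that the integral in~\eqref{int} equals $2\alpha t$.

Assume~\eqref{W}. By Lemma~\ref{l2}(ii), $q(z,\theta z)\to p_{\theta/(2\alpha)}$ as $z\to\infty$,
locally uniformly in $\theta>0$. For fixed $\theta$ and any $\delta\in(0,1)$, bound~\eqref{sqrt} gives
$\limsup x^{-1}G(\delta x,\theta x)\le C\sqrt\delta$. Therefore
\[
x^{-1}G(x,\theta x)\to\int_0^1p_{\theta/(2\alpha a)}\,da .
\]
By concavity we may differentiate this relation in $\theta$, obtaining
\[
(\partial_\la G)(x,\theta x)\to\frac1{2\alpha}\int_0^\infty\Bigl(1+\frac{2\theta}{\alpha}e^v\Bigr)^{-1/2}dv .
\]
The limit strictly decreases in $\theta$ and equals $t$ at $\theta=2\alpha Q$. Hence
$\la(x)\sim2\alpha Qx$. So $q(z,\la(x))\to p$ uniformly in $z\in[x,x+a]$, and~\eqref{U} follows
from~\eqref{ratio}.

Now assume~\eqref{U}. By~\eqref{ratio} and Lemma~\ref{l2}(i),
\[
\la(x)w((x+a,x+a'])\to Q(a'-a),\qquad0<a<a'.
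\]
Applying this at both $x$ and $x-1$ to the interval $(x+1,x+2]$, we see that $\la(x-1)\sim\la(x)$.
Another application at $x-1$ then yields
\begin{equation}\label{loc}
\la(x)w((x,x+a])\to Qa,\qquad a>0 .
\end{equation}
It remains to prove that $\la(x)\sim2\alpha Qx$.

Let $\la(\cdot)$ be defined on $[x_1,\infty)$, and let $\nu$ be the image of the measure $dz/\la(z)$
on that half-line under the map $z\mapsto\ln\la(z)$. Put
\[
k(v):=Q(1+4Qe^v)^{-1/2}\,{\bf 1}(v\ge0).
\]
Fix $K\ge1$, write $\ell:=\ln\la(x)$ and define $x'$ by $\ln\la(x')=\ell-K$. By~\eqref{loc} and
Lemma~\ref{l2}(ii), as $x\to\infty$,
\[
(\partial_\la q)(z,\la(x))=(1+o(1))\,\frac{k(\ell-\ln\la(z))}{\la(z)}\quad\mbox{uniformly in }z\in[x',x].
\]
The equation defining $\la(x)$ therefore takes the form
\begin{equation}\label{conv}
t=(\partial_\la G)(x',\la(x))+(1+o(1))\int_{\ell-K}^{\ell}k(\ell-v)\,\nu(dv).
\end{equation}
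The first term on the right is non-negative, so taking $K=1$ shows that
\begin{equation}\label{tb}
\sup_\ell\nu([\ell-1,\ell])<\infty .
\end{equation}
To bound that term, note that $w([z,z+2])\le C/\la(z)$ by~\eqref{loc}, and that $\la(z)\le\la(x)$
for $z\le x'$. Using concavity, \eqref{sqrt} and~\eqref{tb}, we get
\begin{align*}
(\partial_\la G)(x',\la(x))&\le\frac{G(x',\la(x))}{\la(x)}
\le Ce^{-\ell/2}\Bigl(1+\int_{x_1}^{x'}\la(z)^{-1/2}dz\Bigr)\\
&=Ce^{-\ell/2}\Bigl(1+\int_{-\infty}^{\ell-K}e^{v/2}\nu(dv)\Bigr)\le C(e^{-\ell/2}+e^{-K/2}),
\end{align*}
with $C$ independent of $K$. The part of the convolution $k*\nu$ omitted in~\eqref{conv} is also at
most $Ce^{-K/2}$. Letting $x\to\infty$ and then $K\to\infty$, we conclude that
\[
(k*\nu)(\ell)\to t,\qquad\ell\to\infty .
\]

We have $\int k=2\alpha tQ>0$. Since $k$ strictly decreases to zero on $[0,\infty)$,
\[
\omega\int_0^\infty k(v)\sin\omega v\,dv=\int_0^\infty(-k'(v))(1-\cos\omega v)\,dv>0,\qquad\omega\ne0 .
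\]
So the Fourier transform of $k$ has no real zeros. For such an integrable kernel, the Wiener-Pitt
theorem (Theorem~9.7 in~\cite{Ru}) states that a bounded uniformly continuous function $f$ with
$k*f\to c\int k$ at $+\infty$ tends there to $c$. By~\eqref{tb}, it applies to $f=\chi*\nu$ for any
continuous $\chi$ with compact support. Hence the shifted measures $\nu(\ell+\cdot)$ converge vaguely
to Lebesgue measure divided by $2\alpha Q$. Using~\eqref{tb} once more, we obtain
\[
\frac{x-x_1}{\la(x)}=\int_{-\infty}^{\ell}e^{v-\ell}\nu(dv)\to\frac1{2\alpha Q}.
\]
Together with~\eqref{loc}, this proves~\eqref{W}.
\end{proof}

\subsection{Regularly varying tails}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix $y_0$. Introduce the coordinates $x:=-\ln\oF(y)$ and $\xi:=e^x$, put $x_0:=-\ln\oF(y_0)$, and let
$w$ be the measure $\oF\,ds$ written in the coordinate $x$. Its string is $d\mu=\xi^{-2}ds$. We claim that
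\begin{equation}\label{dual}
\oF_t(y_0,y)=e^{x_0-x}u(x,t),\quad y>y_0,\qquad\mbox{where }\ g(t):=\oF_t(y_0,y_0).
\end{equation}
This is a form of the classical duality that interchanges scale and speed.

Let $\psi_+$ and $\psi_-$ be, respectively, the decreasing and the increasing positive solutions of
$\frac{d}{dF}\frac{d}{ds}\psi=\la\psi$ with $\psi_\pm(y_0)=1$, and let
$\Phi_\pm(\la):=|d\psi_\pm/ds|(y_0)$. The $\Phi_\pm$ are Bernstein functions, for the same reason as
$q$ is. The resolvent density with respect to $F$, from $y_0$ to $y\ge y_0$, is
$\psi_+(y)/(\Phi_++\Phi_-)$. So the Laplace transform of $\oF_t(y_0,y)$ in $t$ is
$V(y)/(\Phi_++\Phi_-)$, where
\[
V(y):=\int_y^\infty\psi_+\,dF=-\frac1\la\,\frac{d\psi_+}{ds}(y).
\]
The last equality holds because $\psi_+$ is bounded at infinity and $s(\infty)=\infty$. As a function
of $\xi$, the product $\xi V$ is bounded. Its derivative is $V-\psi_+/\xi$, and
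\[
d(V-\psi_+/\xi)=-\xi^{-1}d\psi_+=\la\,\xi V\,d\mu .
\]
Thus $\xi V$ is a multiple of $\varphi_\la$, that is, $V(y)=V(y_0)e^{x_0-x}\E e^{-\la S_x}$. The two
sides of~\eqref{dual} therefore have the same Laplace transform. Being continuous in $t$, they
coincide. Moreover, $\la\hat g(\la)=\Phi_+/(\Phi_++\Phi_-)$, and so~\eqref{g} follows from
$\Phi_\pm(\la)/2\le\Phi_\pm(\la/2)\le\Phi_\pm(\la)$. The functions $g$ and $u(x,\cdot)$ are positive on
$(0,\infty)$, as the transition density is positive.

Multiplying $y$ by $c>0$ shifts $x$ by $\beta\ln c+o(1)$. Since tails are monotone, \eqref{dual} shows
that $\oF_t(y_0,\cdot)$ is regularly varying with exponent $\beta(1+p)$ if and only if~\eqref{U} holds
with that~$p$. For the value of $p$ in Lemma~\ref{l3}, this exponent equals~\eqref{law}.

Suppose that $w([x_0,\infty))<\infty$. By~\eqref{lin}, $\E(S_\infty-S_{x_1})<t$ for large $x_1$, and then
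\begin{equation}\label{fin}
\lim_{x\to\infty}u(x,t)=\E u\bigl(x_1,t-(S_\infty-S_{x_1})\bigr)\in(0,1].
\end{equation}
So in this case all the transition exponents equal $\beta$. Hence {\bf [T$_1$]} implies that $w$ has
infinite mass, and so does~\eqref{W}. Condition~\eqref{W} involves neither $t$ nor $y_0$. Therefore
Lemma~\ref{l3} shows that {\bf [T$_1$]}, \eqref{W} and {\bf [T]} are equivalent.

In the coordinate $x$ we have $ds=e^xw(dx)$, and {\bf [C]} reads $s\sim e^x/(2\alpha x)$. This follows
from~\eqref{W} by summation over short intervals. Conversely, it implies that the measures
$xe^{-x}s(x+da)$ converge weakly on compact intervals to $e^ada/(2\alpha)$, which gives~\eqref{W}.

Finally, Mills' ratio shows that the pair $(F_\alpha,s_\alpha)$ satisfies {\bf [C]}. Hence {\bf [M]}
implies {\bf [C]}. Assume {\bf [C]}, and put $h:=s^{-1}\circ s_\alpha$ and $\tilde X_t:=h^{-1}(Y_t)$. Then
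$\{\tilde X_t\}$ has scale function $s_\alpha$. The values of the function $v|\ln v|$ at
$v=\oF(h(z))$ and at $v=\oF_\alpha(z)$ are asymptotically equivalent, and so
$\oF(h(z))\sim\oF_\alpha(z)$. Thus the point $y=h(z)$ has the coordinate
\[
x=\alpha z^2+\ln z+{\rm const}+o(1).
\]
The inverse of $1/\oF$ is regularly varying of index $1/\beta$, and Karamata's
representation~\cite{BGT} gives
\[
\ln y=x/\beta+\int_0^x\epsilon(v)\,dv+{\rm const}+o(1),
\]
with a continuous function $\epsilon$ vanishing at infinity. The last two displays yield~\eqref{h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
(i)~We use {\bf [M]}. Say that a probability has {\em rate\/} $c$ if it equals $e^{-(c+o(1))N^2}$ as
$N\to\infty$. First we show that, for any $a,c,t>0$,
\begin{equation}\label{rate}
\Pb(\tilde X_t>cN\mid\tilde X_0=aN)\quad\mbox{has rate}\quad
H:=\frac{\alpha(c-ae^{-\alpha t})_+^2}{1-e^{-2\alpha t}},
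\end{equation}
which is the rate for the OU process itself.

Let $\tilde F:=F\circ h$, and let $L_v^z$ be the local time of $\{X_v\}$ with respect to $F_\alpha$.
Since the scale functions agree, we can take $\tilde X_{A_v}=X_v$, where
$A_v:=\int L_v^z\,d\tilde F(z)$. Put $f(z):=\int_0^z(\tilde F-F_\alpha)\,ds_\alpha$. The
It\^o-Tanaka formula for the local martingale $s_\alpha(X_v)$ gives
\[
A_v-v=f(X_v)-f(X_0)-\int_0^vf'(X)\,dW .
\]
Here $f'(z)=o(1/z)$ as $z\to\infty$, because $\tilde F-F_\alpha=o(\oF_\alpha)$ and
$\oF_\alpha s_\alpha'=O(1/z)$. Fix $0<\delta<K$ and $\ep\in(0,1)$, and let $\zeta$ be the exit time
of $X$ from $(\delta N/2,KN)$. By the exponential martingale inequality, the event
\[
\Bigl\{\sup_{v\le\zeta\wedge(t+1)}|A_v-v|>\ep\Bigr\}
\]
has infinite rate, uniformly in the starting point. We may thus assume that the two clocks differ by
at most $\ep$ until $\tilde X$ leaves that interval or its time reaches~$t$. To the process $X/N$ we
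apply the Freidlin-Wentzell large deviation principle~\cite{DZ}, with action
$\frac12\int(\dot z+\alpha z)^2$.

For the lower bound on the probability in~\eqref{rate}, take $c'>\max(c,ae^{-\alpha t})$. The least
action path from $a$ to $c'$ is
\[
z(v)=\frac{a\sinh\alpha(t-v)+c'\sinh\alpha v}{\sinh\alpha t},
\]
and it is positive. Take $\delta,\ep$ small and $K$ large. If $X/N$ stays in a narrow tube about this
path on $[0,t+\ep]$, then $\tilde X_t>cN$. Letting $\ep\to0$ and
$c'\downarrow\max(c,ae^{-\alpha t})$ gives the required bound.

For the upper bound, take $\delta<\min(c,ae^{-\alpha t})$ and $K>\max(a,c)$. There are three cases.

If $\tilde X$ stays in $(\delta N,KN)$ on $[0,t]$, then $X_v>cN$ for some $v$ with $|v-t|\le\ep$. The
rate of that event tends to $H$ as $\ep\to0$.

If $\tilde X$ leaves that interval through $KN$, then $X$ reaches $KN$ by time $t+1$. This has rate at
least $\alpha(K-a)^2$, which exceeds $H$ for large $K$.

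Otherwise, $\tilde X$ has to climb from $\delta N$ to $cN$ within time $t$. Split its path from
$\delta N$ into i.i.d.\ cycles, each ending at the first return to $\delta N$ after a visit to
$\delta N/2$. When started at $\delta$, the process $X_v/N$ converges to $\delta e^{-\alpha v}$. So, with
probability tending to one, a cycle lasts longer than some fixed positive time. The mean number of
cycles begun by time $t$ is therefore bounded. Within a cycle, the level $cN$ can only be reached
before $\delta N/2$, and reaching it by time $t$ has rate at least
$\alpha(c-\delta)^2/(1-e^{-2\alpha(t+\ep)})$. As $\ep\to0$, this tends to a limit not less than $H$.
Thus~\eqref{rate} is proved.

To pass to several time points, we use the following observation. Suppose that $\Pb(Z_N>z)$ has a
continuous rate $H_1(z)$, $z>0$, that tends to infinity with $z$. Suppose also that the functions
$g_N(z)\in[0,1]$ are non-decreasing and have a continuous rate $H_2(z)$. Then
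$\E(g_N(Z_N);Z_N>c)$ has rate $\min_{z\ge c}(H_1(z)+H_2(z))$. Indeed, the expectation is at least
$g_N(z)\Pb(Z_N>z)$ for every $z\ge c$, and the matching upper bound is obtained by dividing a long
interval $[c,K]$ into short ones.

Diffusions are stochastically monotone. So we can apply this observation and the Markov property
successively at the times $t_{n-1},\dots,t_1$. It follows that, for $c_i>0$, the rate of
$\Pb(\tilde X_{t_i}>c_iN,\ i\le n)$ is determined by~\eqref{rate} and by the rate $\alpha z^2$ of the
stationary tail. These are the same as for $X$, and so the rate is the Gaussian one,
$\alpha\min\{z^\top\Sigma^{-1}z:z_i\ge c_i\}$. This is continuous in the $c_i$. It remains to take
$N^2=\beta\alpha^{-1}\ln y$ and note that $h^{-1}(y^{a})\sim N\sqrt a$ by~\eqref{h}.

(ii)~For $\ep\in(0,1)$,
\[
\oF((1+\ep)y)-\Pb(Y_0>\ep y,Y_t>\ep y)\le\Pb(Y_t-Y_0>y)\le\oF((1-\ep)y)+F(-\ep y).
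\]
By part~(i), the joint probability here is $y^{-2\beta/(1+e^{-\alpha t})+o(1)}=o(\oF(y))$. Divide by
$\oF(y)$, and let $y\to\infty$ and then $\ep\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Take $x=\ln y$, $x_0=\ln y_0$ and the string $\mu(dy)=2\sigma^{-2}(y)dy$. The corresponding measure
$w$ has infinite mass by assumption. Hence $G\ge\la\partial_\la G\to\infty$ as $x\to\infty$ (see the
proof of Lemma~\ref{l1}), that is, $\varphi_\la(\infty)=0$.

The resolvent density of~\eqref{lv} with respect to $\mu$, from $y_0$ to $y\ge y_0$, is
$\varphi_\la(y)/\Phi(\la)$, where $\Phi=\Phi_++\Phi_-$ is again a Bernstein function. Integration by
parts gives
\[
\la\int_y^\infty(z-y)\varphi_\la(z)\,\mu(dz)=\varphi_\la(y).
\]
So the function $t\mapsto\E(Y_t-y)_+=y_0-y+\E(y-Y_t)_+$, which is bounded and continuous, has the
Laplace transform $\varphi_\la(y)/(\la\Phi(\la))$. Consequently,
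\[
\E(Y_t-y)_+=u(x,t),\quad y>y_0,\qquad\mbox{where }\ g(t):=\E(Y_t-y_0)_+,
\]
and $\hat g(\la)=1/(\la\Phi(\la))$ satisfies~\eqref{g}. By Karamata's theorem and the monotone density
theorem~\cite{BGT}, the tail of $Y_t$ is regularly varying with exponent $1+p>1$ if and only
if~\eqref{U} holds. As in the proof of Theorem~\ref{t1}, condition~\eqref{W} is equivalent to
$\int_x^\infty e^{-z}w(dz)\sim e^{-x}/(2\alpha x)$, which is~(iii). Now apply Lemma~\ref{l3}.
\end{proof}

\subsection{Logarithmic asymptotics}

We will use two facts from Chapters~6--8 of~\cite{SSV}. Put
$\mathbb D:=\mathbb C\setminus(-\infty,0]$. Finite functions of the form
\[
c+d\theta+\int\ln(1+\theta/r)\,n(dr),\qquad c,d\ge0,
\]
are called Thorin-Bernstein functions. The first fact is that their class is closed under pointwise
convergence to finite limits on $(0,\infty)$, and that such convergence extends to $\mathbb D$. The
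second is that a function analytic in $\mathbb D$, non-negative on $(0,\infty)$ and having a
non-negative imaginary part in the upper half-plane, is concave on $(0,\infty)$.

The class $\cK$ consists exactly of the Thorin-Bernstein functions $\kappa$ such that
\begin{equation}\label{K}
\kappa\ge1\ \mbox{ on }(0,\infty),\qquad{\rm Re}\,\kappa\ge\tfrac12\ \mbox{ on }\mathbb D .
\end{equation}
Indeed, \eqref{pot} implies the second inequality, as $|1+z/r|\ge|1-|z|/r|$. Conversely, that
inequality at $z=-v+i$, $v\to\infty$, forces $d=0$, and at $z=-v+i\ep$, $\ep\downarrow0$, it
gives~\eqref{pot} by monotone convergence. In particular, $\cK$ is closed under pointwise convergence
to finite limits.

For $\kappa\in\cK$, the function $\kappa-\frac12$ maps the upper half-plane into the closed first
quadrant. Applying the second fact to its square, we see that
\begin{equation}\label{conc}
\kappa(\kappa-1)\ \mbox{ is non-negative and concave},\qquad\kappa(\theta)\le C(1+\sqrt\theta).
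\end{equation}
So $\Psi_\kappa(\theta)\le C(1+\sqrt\theta)$, and $b_\kappa$ is finite.

The following lemma provides the building blocks for Theorem~\ref{t4}(ii).

\begin{lem}\label{l4}
Let $\kappa\in\cK$. There is a $C<\infty$ such that, for any $\ep\in(0,1)$, one can find $L\ge1/\ep$
and a finite measure on $[0,L]$ with a positive density whose string on $[1,e^L]$ satisfies
\begin{gather*}
|\ln B(\theta)-L\kappa(\theta)|\le\ep L\quad(\ep\le\theta\le1/\ep),\qquad
\ln B(\theta)\le CL\sqrt\theta\quad(\theta\ge1),\\
m_-(1)\le3,\qquad e^Lm_+(1)\le e^{\ep L}.
\end{gather*}
\end{lem}

\begin{proof}
First replace $c$ by $c+\ep/4$, and restrict $n$ to an interval $[\delta,K]$. Take $K$ large, and then
$\delta$ so small that $\int_{(0,\delta)}\ln(1+2K/r)\,n(dr)\le\ep/4$. The new function is within $\ep/2$
of the old one on $(0,1/\ep]$, and nowhere exceeds it by more than~1. It still satisfies~\eqref{pot}.
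Indeed, for $v\ge2K$ the remaining integrand is non-negative. For $v<2K$, the part removed from
$(K,\infty)$ was non-positive, and the part removed from $(0,\delta)$ was at most $\ep/4$. We keep the
notation $\kappa,c,n$ for the new objects. Note that $c>1$, and that $n$ is finite and, by~\eqref{pot},
atomless.

Let $N$ be a large integer and $L:=N/n([\delta,K])$. Choose $\delta\le r_0<\dots<r_N\le K$ with
$n([r_{j-1},r_j])=1/L$. (If $n=0$, we use no such points and take any large $L$.) Add the point
$r_*:=e^{-(c-1)L}$, denote the resulting set by $\mathcal R$, and put
\[
B(\theta):=(e^L-1)\prod_{r\in\mathcal R}(1+\theta/r).
\]
In what follows, the $O$-constants do not depend on $L$. Comparing sums with integrals of monotone
functions, we get
\begin{equation}\label{B1}
\ln B(\theta)=L\kappa(\theta)+O(\ln(2+\theta)),\qquad\theta\ge\ep .
\end{equation}
For a fixed $j$, match each interval $[r_{i-1},r_i]$ with the end point that is farther from $r_j$.
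This gives
\[
\sum_{i\ne j}\ln|r_i-r_j|\ge L\int\ln|r-r_j|\,n(dr).
\]
Also, $\sum_{i\ne j}\ln r_i=L\int\ln r\,n(dr)+O(1)$. Hence, by~\eqref{pot},
\begin{equation}\label{B2}
\ln|r_jB'(-r_j)|\ge L\Bigl(c+\int\ln|1-r_j/r|\,n(dr)\Bigr)-O(1)\ge\frac L2-O(1).
\end{equation}
The last bound holds at $r_*$ as well, since $|r_*B'(-r_*)|\sim e^L$.

By Stieltjes' continued fraction theorem (see Supplement~II in~\cite{GK}), for any weights $a_r^->0$
there is a string on $[1,e^L]$, consisting of finitely many interior point masses, with
\[
m_-(\theta)=\frac1{e^L-1}+\sum_{r\in\mathcal R}\frac{a_r^-\theta}{\theta+r}.
\]
Its Dirichlet spectrum is $\mathcal R$, so that its function $B$ is the polynomial above. Its function
$m_+$ has the same form as $m_-$, with some weights $a_r^+$. At $\theta=-r$ the solutions $f_\pm$ are
proportional, and hence $-f_+'(e^L)f_-'(1)=1$. Computing the residues of $m_\pm$, we obtain
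\[
a_r^-a_r^+=(rB'(-r))^{-2}.
\]
Choose $a_r^-=1/\#\mathcal R$. Then $m_-\le2$ on $(0,\infty)$, and~\eqref{B2} gives $e^Lm_+=O(L^2)$
there. In view of~\eqref{conc} and~\eqref{B1}, for large $L$ this string satisfies all four required
inequalities strictly, with a constant $C\ge1$ depending only on the original~$\kappa$.

Fix such an $L$. Spread each point mass uniformly over an interval of length $\eta$, and add the
constant density $\eta$. As $\eta\to0$, the functions $B$ and $m_\pm$ converge locally uniformly on
$[0,\infty)$, so we only have to bound $B(\theta)$ for large $\theta$. Picard iteration shows that the
transfer matrix of a piece of string with length $d$ and mass $v$ has maximum row sum at most
$(1+d+\theta v)e^{2\sqrt{\theta dv}}$. Our string consists of a fixed number of pieces with
$dv\le C_1\eta$. Hence
\[
\ln B(\theta)\le C_2\bigl(\ln(2+\theta)+\sqrt{\eta\theta}\bigr),
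\]
with $C_1,C_2$ independent of $\eta$. For all small $\eta$, this is at most $\sqrt\theta$ outside a
fixed bounded interval. The lemma is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
We use the notation from the proof of Theorem~\ref{t1}, noting that $x\sim\beta\ln y$. If
$w([x_0,\infty))<\infty$, then $\beta_t\equiv\beta$ for all $y_0$ by~\eqref{fin}, which corresponds to
$\kappa\equiv1$. Otherwise, by~\eqref{dual} and~\eqref{chern}, relation~\eqref{slope} is equivalent to
\begin{equation}\label{J}
x^{-1}J(x,t)\to\beta_t/\beta-1 .
\end{equation}
Suppose we know that, for some $\kappa\in\cK$,
\begin{equation}\label{Glim}
x^{-1}G(x,\theta x)\to\Psi_\kappa(\theta)-1,\qquad\theta>0 .
\end{equation}
The functions on the left are non-negative, non-decreasing and concave in $\theta$, and the limit is
$o(\theta)$ at infinity. So~\eqref{J} holds with $\beta_t=\beta b_\kappa(t)$ for all $t$. A change of
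$y_0$ alters $G(x,\theta x)$ by $O(\sqrt x)$, and hence preserves~\eqref{Glim}. Also, $b_\kappa$
determines $\Psi_\kappa$ by Legendre duality, and therefore determines
$\kappa=\Psi_\kappa-\theta\Psi_\kappa'$. Thus, in both (i) and (ii), it suffices to establish~\eqref{Glim}.

\smallskip
(i)~Assume~\eqref{J}. By concavity, $G(x,\theta x)=\inf_{t>0}(J(x,t)+\theta xt)$. As $J$ is non-negative
and non-increasing in $t$, restricting $t$ to a fine finite grid shows that
\[
x^{-1}G(x,\theta x)\to\Gamma(\theta):=\inf_{t>0}(\beta_t/\beta-1+\theta t)<\infty .
\]
The convergence is locally uniform in $\theta>0$. For $0\le a<a'$ put
\[
\kappa_{a,a'}(\theta):=1+\frac{a'\Gamma(\theta/a')-a\Gamma(\theta/a)}{a'-a},
\]
where $a\Gamma(\theta/a):=0$ when $a=0$. We will show that $\kappa_{a,a'}\in\cK$.

If $a>0$, choose $x_1\in[ax,ax+1]$ with $q(x_1,x)\le G(ax+1,x)=O(x)$. If $a=0$, take $x_1=x_0$, in
which case $q(x_1,x)=O(x)$ by concavity. Put $x_2:=a'x$, $\xi:=e^{x_1}$ and $\xi':=e^{x_2}$. Then
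\[
\kappa^{(x)}(\theta):=1+\frac{G(x_2,\theta x)-G(x_1,\theta x)}{x_2-x_1}\to\kappa_{a,a'}(\theta),
\]
and $\kappa^{(x)}$ extends analytically to $\mathbb D$ by~\eqref{fact}. For $r\ge0$ and
$\la=|\la|e^{i\vartheta}$ with $|\vartheta|<\pi$,
\begin{equation}\label{sect}
\frac{\cos(\vartheta/2)}{r+|\la|}\le{\rm Re}\,\frac{e^{i\vartheta/2}}{r+\la}
\le\frac1{|r+\la|}\le\frac1{(r+|\la|)\cos(\vartheta/2)} .
\end{equation}
Hence, for fixed $z\in\mathbb D$, the ratio $|M(zx)|/M(x)$ is bounded away from zero and infinity. So
${\rm Re}\,\kappa^{(x)}(z)$ differs by $O(1/x)$ from the real part of the Thorin-Bernstein function
\[
1+\frac1{x_2-x_1}\Bigl(-\ln M(x)+\sum_j\ln(1+zx/\la_j)\Bigr).
\]
It follows that $\kappa_{a,a'}\ge1$ is a Thorin-Bernstein function, and that
${\rm Re}\,\kappa^{(x)}\to{\rm Re}\,\kappa_{a,a'}$ on $\mathbb D$.

To verify the second inequality in~\eqref{K}, let $R_\la$ be the Green function of the auxiliary
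diffusion reflected at $\xi$. For $\la>0$,
\[
\frac{\varphi_\la(\xi')}{\varphi_\la(\xi)}=\frac{R_\la(\xi,\xi')}{R_\la(\xi,\xi)},\qquad
R_\la(\xi,\xi)=\frac{\xi}{q(x_1,\la)},\qquad R_\la(\xi',\xi')\le\xi'-\xi+R_\la(\xi,\xi),
\]
the last bound following from the strong Markov property at the hitting time of $\xi$. The first
identity extends analytically to $\mathbb D$. By~\eqref{spec}, \eqref{sect} and the Cauchy-Schwarz
inequality, for $\la=zx$ we have
\[
\Bigl|\frac{\varphi_\la(\xi')}{\varphi_\la(\xi)}\Bigr|^2
\le C\,\frac{R_{|\la|}(\xi',\xi')}{R_{|\la|}(\xi,\xi)}
\le C\bigl(1+e^{x_2-x_1}q(x_1,|z|x)\bigr)\le Cxe^{x_2-x_1},
\]
with $C$ depending on $z$. Thus ${\rm Re}\,\kappa^{(x)}(z)\ge\frac12-o(1)$, and $\kappa_{a,a'}\in\cK$.

In particular, $\Psi:=1+\Gamma=\kappa_{0,1}$ is smooth and is $O(\sqrt\theta)$ at infinity. Further,
\[
\kappa:=\lim_{a\downarrow1}\kappa_{1,a}=\Psi-\theta\Psi'\in\cK .
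\]
Integrating $(\Psi/\theta)'=-\kappa/\theta^2$ gives
$\Psi(\theta)=\theta\int_\theta^\infty\kappa(r)r^{-2}dr=\Psi_\kappa(\theta)$. This is~\eqref{Glim}.

\smallskip
(ii)~We will define $w$ on $(0,\infty)$, and then the scale function by $ds=e^xw(dx)$. For
$\kappa\equiv1$, take $w(dx)=x^{-2}dx$. Otherwise, use this density on $(0,1)$ only, and cover
$[1,\infty)$ by consecutive intervals $[x_k,x_{k+1}]$ of lengths $L_k$, starting at $x_0=1$. On the
$k$th interval, let $w$ be the measure from Lemma~\ref{l4} with $\ep=\ep_k$, shifted by $x_k$ and
divided by $x_k$. By repeating each block sufficiently many times, we can ensure that $\ep_k\to0$
and $L_k=o(x_k)$.

Put $\theta_k:=\la/x_k$, and mark the functions of the $k$th block by the index $k$. By~\eqref{wr},
\[
\Delta_k:=G(x_{k+1},\la)-G(x_k,\la)
=\ln B_k(\theta_k)-L_k+\ln\bigl(e^{L_k}m_{+,k}(\theta_k)+q(x_{k+1},\la)\bigr).
\]
Since $q(x_{k+1},\la)\le m_{-,k+1}(\theta_{k+1})$ and the $m_\pm$ are concave, the last logarithm lies
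between $0$ and $\ep_kL_k+\ln(4+4\theta_k)$.

Now take $\la=\theta x$ and $0<\delta<\min(1,\theta)$. For the blocks with $\delta x\le x_k\le x$, we have
$\Delta_k=L_k(\kappa(\theta x/x_k)-1+o(1))$ uniformly. Their total contribution, divided by $x$, is
therefore asymptotically a Riemann sum, and it tends to $\int_\delta^1(\kappa(\theta/a)-1)\,da$. Any one
of these blocks contributes $o(x)$. The earlier blocks contribute at most
\[
C\sum_{x_k<\delta x}L_k(\theta x/x_k)^{1/2}\le C\sqrt{\theta\delta}\,x .
\]
Letting $\delta\to0$ proves~\eqref{Glim}. If $w$ had finite mass on $[1,\infty)$, then \eqref{lin}
and~\eqref{sqrt} would give $G(x,\theta x)=o(x)$, contrary to $\kappa\not\equiv1$. So its mass is
infinite, $s(I)=\R$, and we have obtained the required stationary diffusion.

\smallskip
(iii)~If $\kappa\equiv c$, then $b_\kappa\equiv c$ and the claims are obvious. Otherwise,
$\Psi_\kappa'(\theta)=\int_\theta^\infty\kappa'(r)r^{-1}dr$ strictly decreases from $\infty$ to $0$. Let
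$\theta(t)$ be its inverse. Then $b:=b_\kappa$ satisfies
\[
b(t)=\kappa(\theta(t))>1,\qquad b'(t)=-\theta(t),\qquad b(0+)=\infty .
\]
So, for $D(t):=\ln(1-1/b(t))$, we have $D(0+)=0$ and
\[
D'(t)=-\frac{\theta}{\kappa(\theta)(\kappa(\theta)-1)}\Big|_{\theta=\theta(t)} .
\]
By~\eqref{conc}, the fraction here is non-decreasing in $\theta$. Hence $D$ is convex, and
$\alpha(t)=-D(t)/(2t)$ is non-increasing. If $\alpha(t)$ takes the same value twice, then $D$ is linear
on an interval. The fraction, being analytic, is then constant, so that $D$ is linear on $(0,\infty)$.
This is~\eqref{law}, and the theorem is proved.
\end{proof}

\end{document}
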